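\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\step}{\mathsf{step}}
\newcommand{\resume}{\mathsf{resume}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\calA}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Learning Hierarchical Theorem Provers and Deterministic Context-Free Languages from Flat Traces and Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

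\begin{abstract}
A hierarchical prover calls reusable procedures, but its inlined traces do not show where a call begins or ends. Can a student that sees only this flat behavior learn the prover efficiently? We prove that it can, provided that it may query the teacher and that procedures have a bounded number $r$ of return values. Tactics that succeed or fail have $r=2$. The teacher may be any deterministic recursive controller, with no restriction on its call graph or stack depth. For every fixed $r$, one algorithm learns its behavior exactly, in time polynomial in the size of the controller, the alphabet size and the trace length. As a result, the student retains a $1-\eta$ fraction of the teacher's success probability on any theorem distribution, without structural annotations or margin conditions. In the language of automata, deterministic pushdown automata with any fixed number of control states, arbitrary stack alphabets and $\epsilon$-moves are learnable in polynomial time from membership and equivalence queries, using general efficiently evaluable hypotheses. These classes exhaust the deterministic context-free languages. The result extends Angluin's theorem for finite automata and Ishizaka's for one-state real-time machines.
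\end{abstract}

\section{Introduction}

\citet{sonoda2026} argue that reusable proof structure can make a theorem prover exponentially cheaper to learn. In their comparison, a hierarchical teacher produces proofs and the student sees only their inlined versions. The student needs an inference posterior over the hidden structure, and the error of this posterior enters their bounds as a separate term. No algorithm is given that makes the term small. This leaves the following question open:
\emph{can a hierarchical prover be learned efficiently when its hierarchy is never observed?}

The question is an old one in another form. A controller that calls procedures is a deterministic pushdown automaton (DPDA), and a flat trace is an input word whose stack operations are hidden. Controllers without a stack are learnable from queries in polynomial time \citep{angluin1987}. So are grammars whose parse trees are shown to the learner \citep{sakakibara1990}. General context-free grammars are not, under cryptographic assumptions \citep{angluin1995}. Deterministic machines with a hidden stack lie between these cases, and polynomial algorithms have been known for special families such as one-state real-time machines \citep{ishizaka1990} and one-counter machines \citep{mathew2025}.

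We give an algorithm for all deterministic recursive controllers. The exponent of its running time depends only on the number $r$ of values that a procedure can return. It does not depend on the number of procedures, their local memory, or the depth of the calls.

\paragraph{Why is a hidden stack difficult?}
A return leaves no mark in the trace, and a procedure that is still running can imitate a return on every test tried so far. The final student also has no teacher to ask, so it must predict the outcomes of its own tests. Finally, each wrong guess about the structure suggests new tests, which support further wrong guesses.

We handle the first problem by detecting return values one at a time. The shortest continuation on which the present tests go wrong either separates two return values or yields a test for a new one. We handle the second by linear algebra over $\FF$, which closes a finite family of prediction tasks. We handle the third by majority voting, which limits the number of examples that must be retained.

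\paragraph{Contributions.}
\begin{itemize}
\item We learn every hierarchical controller exactly with $S^{O(r^2)}$ queries in time $S^{O(r^3)}$, where $S$ bounds the controller size, alphabet size and trace length (Theorem~\ref{thm:main}).
\item We deduce polynomial-time learnability of DPDAs with any fixed number of control states (Corollary~\ref{cor:dpda}).
\item We obtain an efficient student that nearly matches a hierarchical teacher's success probability, using successful inlined traces and next-action queries (Theorem~\ref{thm:prover}).
\end{itemize}

\paragraph{Relation to prior work.}
The closest result is that of \citet{ishizaka1990}, which in our terms has one return value and makes the end of a procedure observable through acceptance. To our knowledge, polynomial-time learnability was open already for two-state DPDAs. Appendix~\ref{app:related} gives further comparisons and credits the techniques we borrow.

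\paragraph{Notational Convention.}
The empty word is $\epsilon$, and $[r]=\{1,\dots,r\}$. For a word $w$, the prefix of length $i$ is $w_{\le i}$ and the remaining suffix is $w_{>i}$. A \emph{factor} is a contiguous subword, possibly empty. For a set $P$ of words, $P^d$ is the set of concatenations of $d$ members of $P$. If $P$ is nonempty and closed under factors, then so is $P^d$, and $P^d\subseteq P^{d+1}$.

\section{Theorem Proving and Hierarchical Controllers}

\paragraph{Histories and provability.}
A \emph{history} is a word over a finite alphabet $\Sigma$. It starts with an encoded theorem and continues with the prover's actions, drawn from $\calA\subseteq\Sigma$, and the verifier's replies. A policy $\pi$ maps each history at which the prover moves to a distribution on $\calA$. Fix a theorem distribution, a verifier and a length budget $n\ge1$. Following \citet{sonoda2026}, the \emph{statistical provability} $\SP_n(\pi)$ is the probability that $\pi$ reaches a verified proof within the budget. Here it refers to a single rollout, and a \emph{trace} is the complete history of that rollout.

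\paragraph{Hierarchical controllers.}
A frame records the procedure being executed, its program point, and its finite local data.

\begin{definition}
A \emph{hierarchical controller} with $r\ge1$ return values consists of a finite set $\Gamma$ of frames, an initial frame, and maps
\[
\step:\Gamma\times\Sigma\to\Gamma\sqcup\Gamma^2\sqcup[r],\qquad
\resume:\Gamma\times[r]\to\Gamma\sqcup[r],\qquad
\out:\Gamma\to\{0,1\}.
\]
Its configuration is a stack, which at first contains only the initial frame. On reading $a$ with top frame $A$, it acts according to $\step(A,a)$.
\begin{itemize}
\item If the value is $B\in\Gamma$, it replaces $A$ by $B$.
\item If the value is $(B,B')\in\Gamma^2$, it replaces $A$ by $B'$ and pushes $B$. This is a \emph{call}.
\item If the value is $q\in[r]$, it pops $A$ and delivers $q$ to the frame below. This is a \emph{return}.
\end{itemize}
A frame $B$ that receives $q$ is replaced by $\resume(B,q)$ if this is a frame. Otherwise $B$ is popped as well, and $\resume(B,q)$ is delivered further down without reading a letter. We require that no word empties the stack. The \emph{behavior} $f:\Sigma^*\to\{0,1\}$ sends $w$ to the output of the top frame after reading $w$.
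\end{definition}

These are essentially the deterministic recursive state machines of \citet{alur2005} with $r$ exits. Mutually recursive tactics built from primitive actions, sequencing, alternatives on failure and repetition have $r=2$. Arguments passed down to a procedure are part of the frame and do not increase $r$.

\paragraph{Hierarchical teachers.}
A \emph{hierarchical teacher} $\pi^\star$ is a controller whose frames output distributions on $\calA$, with probabilities that are multiples of $2^{-\beta}$. Its actions may be random, while its stack is a function of the history. The stack never appears in a trace.

\section{Common Assumptions}

\begin{assumption}[Size bounds]\label{ass:size}
The target has at most $s$ frames and at most $r$ return values. The learner knows $\Sigma,s,r,n$, and also $\beta$ when the target is a teacher. We write $S=\max\{s,|\Sigma|,n+2\}$.
\end{assumption}

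\begin{assumption}[Flat queries]\label{ass:query}
The learner may ask for the target's output on any word of length at most $n$.
\end{assumption}

For a Boolean target, these are membership queries. For a teacher, they ask for the next-action distribution after a chosen history, which need not be one that the verifier would produce. Some access of this kind is necessary: under cryptographic assumptions, even controllers without calls cannot be learned from labeled examples alone \citep{kearns1994}.

\section{Setting 1: Exact Learning of a Hierarchical Controller}
\label{sec:exact}

\paragraph{Data Generation.}
Besides membership queries, the learner makes \emph{equivalence queries}. It submits a predictor $\hat f$. If $\hat f=f$ on $\Sigma^{\le n}$, learning ends. Otherwise an adversary returns some $w\in\Sigma^{\le n}$ with $\hat f(w)\ne f(w)$.

\paragraph{Tasks and cells.}
Put
\[
d=2r+2,\qquad \Theta=s(n+1)\bigl((n+1)s^2\bigr)^r,\qquad M=\Theta(rn+1)+1 .
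\]
The learner keeps a factor-closed \emph{store} $P\subseteq\Sigma^{\le n}$, initially $\Sigma\cup\{\epsilon\}$. It works in phases, and $P$ is fixed during a phase. Let
\[
Y=Y(P)=P^d\cap\Sigma^{\le n}.
\]
For each $z\in Y$, it keeps a prefix-closed set $C_z$ of words and a \emph{log}. Both are empty when a phase begins.

A \emph{task} is a triple $(x,y,z)$ with $y,z\in Y$, $x\in P\cup C_z$ and $|xyz|\le n$. A \emph{cell} $\langle x,y,u,z\rangle$ consists of a task and an arbitrary word $u$ with $|xyuz|\le n$. Its \emph{true value} is $f(xyuz)$. Cells are ordered lexicographically by $(|u|,|y|)$.

\paragraph{Rules.}
A \emph{rule} for a task $(x,y,z)$ with $y\neq\epsilon$ has four parts.
\begin{enumerate}
\item A split $y=y_1y_2$ with $y_1\ne\epsilon$. Write $c=xy_1$.
\item A \emph{ladder}, which is either empty or a sequence of rungs $(c_i,v_i,H_i)_{i=0}^k$ with $0\le k\le2r$. Here $c_i,v_i\in P$, $|c_i|=|c|$, $H_i\subseteq[r]$, and $0=|v_0|\le|v_1|\le\dots\le|v_k|$.
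\item For each $q\in[r]$, a position $0\le p_q\le|x|$ and a word $b_q\in Y$.
\item A coefficient $\alpha_{c'}\in\FF$ for each $c'\in C_z$ with $|c'|=|c|$.
\end{enumerate}
A nonempty ladder determines levels $\lev(m)=\max\{i:|v_i|\le m\}$ and sets of test suffixes
\begin{equation}\label{eq:W}
W_0=\{\epsilon\},\qquad
W_i=\{v'w:\ v'\text{ is a prefix of }v_i,\ w\in W_{i-1},\ |v'w|\le|v_i|\}.
\end{equation}
Thus $W_{i-1}\cup\{v_i\}\subseteq W_i\subseteq P^i$, and every word of $W_i$ has length at most $|v_i|$. We say that a word $e$ \emph{signals $q$ at tail length $m$} if, for $i=\lev(m)$,
\begin{equation}\label{eq:signal}
q\in H_i,\qquad p_q+|b_q|+m\le n,\qquad
f(c_l\,e\,w)=f\bigl((c_l)_{\le p_q}b_q\,w\bigr)\quad\text{for all }l\le i,\ w\in W_i .
\end{equation}
With the empty ladder, nothing signals.

Given a cell $\langle x,y,u,z\rangle$ with $u\ne\epsilon$, the rule finds the least $j\in\{1,\dots,|u|\}$ such that $y_2u_{\le j}$ signals a value at tail length $|u_{>j}z|$. It takes the least such value $q$ and predicts
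\begin{equation}\label{eq:predict}
\begin{cases}
f(x_{\le p_q}\,b_q\,u_{>j}\,z) & \text{if such a $j$ exists},\\[2pt]
\sum_{c'}\alpha_{c'}\,f(c'y_2uz)\in\FF & \text{otherwise}.
\end{cases}
\end{equation}
A signal is a guess that the top frame after $c$ has just returned $q$. The word $x_{\le p_q}b_q$ is a guess at a short history leading to the resulting stack.

The values of $f$ that a rule reads are the true values of cells of the forms
\begin{equation}\label{eq:inputs}
\langle c_l,y_2,u_{\le j},w\rangle,\quad
\langle (c_l)_{\le p_q},b_q,\epsilon,w\rangle,\quad
\langle x_{\le p_q},b_q,u_{>j},z\rangle,\quad
\langle c',y_2,u,z\rangle .
\end{equation}
Each has total length at most $n$, because $|c_l|=|c'|=|c|$, $|w|\le|u_{>j}z|$, and the length condition in \eqref{eq:signal} is checked first. Each is smaller than $\langle x,y,u,z\rangle$, because $j\ge1$ and $|y_2|<|y|$.

\paragraph{Test-Time Prediction.}
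Each task with $y\ne\epsilon$ has a set of \emph{surviving} rules. The learner computes a value for a cell as follows.
\begin{itemize}
\item If $u=\epsilon$, it looks up $f(xyz)$ in a table filled by membership queries during training.
\item If $y=\epsilon$ and $u=au'$ with $a\in\Sigma$, it copies the computed value of $\langle x,a,u',z\rangle$.
\item Otherwise it runs all surviving rules on the computed values of the cells \eqref{eq:inputs} and takes the majority, with ties going to $0$.
\end{itemize}
The prediction $\hat f(w)$ is the computed value of $\langle\epsilon,\epsilon,w,\epsilon\rangle$. This is a dynamic program over the factors $u$ of $w$, and it makes no queries.

\paragraph{Learning Protocol.}
A \emph{reset} lets all rules of all current tasks survive and gives each task an empty list of mistakes. Every phase starts with a reset. The learner then repeats the following steps.
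\begin{enumerate}
\item Submit $\hat f$, and stop if it is correct. Otherwise let $w$ be the counterexample.
\item Query the true values of all cells whose word $u$ is a factor of $w$. Choose a minimal cell $\langle x,y,u,z\rangle$ among those whose computed value is wrong.
\item Append $u$ to the mistake list $E$ of $(x,y,z)$. Delete every rule of this task whose prediction \eqref{eq:predict}, formed from true values, differs from $f(xyuz)$.
\item If no rule survives, the task \emph{fails}. Append $(x,y,E)$ to the log of $z$, add all prefixes of $xy$ to $C_z$, and reset.
\item If the log of $z$ has $M$ entries, end the phase. For every entry $(x,y,E)$ of this log and every $u\in E$, add all factors of $xyuz$ to $P$. Start a new phase.
\end{enumerate}

\begin{theorem}[Setting 1 exact learning]\label{thm:main}
Under Assumptions~\ref{ass:size} and~\ref{ass:query}, for every hierarchical controller and every choice of counterexamples, this deterministic algorithm stops with $\hat f=f$ on $\Sigma^{\le n}$. It makes $S^{O(r^2)}$ membership and equivalence queries. Its total running time, and the time to evaluate any of its predictors, are $S^{O(r^3)}$. The implied constants are absolute.
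\end{theorem}

\begin{corollary}[Deterministic context-free languages]\label{cor:dpda}
For every fixed $r$, the languages of DPDAs with $r$ control states are exactly learnable on $\Sigma^{\le n}$ from membership and equivalence queries, in time polynomial in $n$ and a given bound on the size of the DPDA. The stack alphabet and the use of $\epsilon$-moves are unrestricted.
\end{corollary}

Every deterministic context-free language belongs to one of these classes. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:dpda}.

\section{Setting 2: Hierarchical Teacher and Inlined Traces}

\paragraph{Data Generation.}
The theorem distribution and the verifier are arbitrary. A hierarchical teacher $\pi^\star$ with $\SP_n(\pi^\star)>0$ generates independent traces conditioned on success.

\paragraph{Learning Protocol.}
The student runs one copy of the Setting~1 algorithm for each bit of the teacher's next-action distribution. It looks for counterexamples among the prefixes of fresh traces.

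\paragraph{Test-Time Search.}
The student samples each action from its predicted distribution, or uniformly if the predicted bits do not encode a distribution. It has no further access to the teacher.

\begin{theorem}[Setting 2 success guarantee]\label{thm:prover}
Let $\eta,\delta\in(0,1)$. Under Assumptions~\ref{ass:size} and~\ref{ass:query}, there is $K=|\calA|(\beta+1)S^{O(r^2)}$ such that the student uses at most $K\lceil\eta^{-1}\ln(K/\delta)\rceil$ traces and, with probability at least $1-\delta$, outputs a policy $\hat\pi$ with
\[
\SP_n(\hat\pi)\ge(1-\eta)\,\SP_n(\pi^\star).
\]
Training and evaluation take time $S^{O(r^3)}\operatorname{poly}(\beta,1/\eta,\log(1/\delta))$.
\end{theorem}

The bound has no term for errors in inferring the latent structure. It also needs no identifiability assumption: many different call structures may produce the same behavior.

\section{Setting 3: Same Teacher, Two Students}

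One could flatten a teacher into a finite automaton, with one state per reachable stack, and learn that automaton. The following standard reversal example shows the cost of doing so.

\paragraph{Data Generation.}
There is one axiom $Q(o)$ and two inference rules, from $Q(t)$ to $Q(g_0(t))$ and from $Q(t)$ to $Q(g_1(t))$. The theorem $Q(g_{a_1}(\cdots g_{a_D}(o)))$ has uniformly random bits $a_i$ and is presented as $a_1\cdots a_D\#$. The prover works forward from the axiom for $D$ steps. The verifier replies only at the end.

\paragraph{Learning Protocols.}
The first student is that of Setting~2. The second may be trained in any way, but must output a possibly randomized finite-state policy that reads the history once.

\begin{proposition}[Setting 3 comparison]\label{prop:flat}
A teacher with eight frames and $r=1$ proves all these theorems. The first student reaches success probability $1-\eta$, with confidence $1-\delta$, in time $\operatorname{poly}(D,1/\eta,\log(1/\delta))$. A finite-state policy with $m$ states has success probability at most $m2^{-D}$.
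\end{proposition}

\section{Discussion and Conclusion}

For deterministic recursive controllers with a bounded number of return values, hiding the hierarchy does not prevent efficient learning. The student's cost is polynomial in the size of the hierarchical description and the trace length, even when the smallest flat description is exponential. Determinism matters here, since nondeterministic finite automata are already cryptographically hard to learn with queries \citep{angluin1995}.

The result has three limits. First, the exponent grows with $r$, and the algorithm is not practical even for small $r$. We do not know whether time polynomial in both $S$ and $r$ is possible. Second, the predictor is a dynamic program. It reproduces the teacher's inlined behavior, but it does not recover the teacher's procedures or shorten its proofs. Third, frames hold finite data, so a teacher that consults an unbounded global memo table is outside the model.

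\appendix

\section{Related Work}\label{app:related}

\paragraph{Reusable structure in theorem proving.}
\citet{sonoda2026} compare sufficient sample sizes for flat and hierarchical students under margin, geometric and graph-prediction assumptions. We take from them the objective and the problem of learning from inlined traces. The models differ: their students learn offline and memoize proof blocks, while ours makes queries and imitates a recursive controller. Lemma discovery and proof compression are studied experimentally by \citet{rawson2023}, \citet{wernhard2025} and \citet{ota2026}.

\paragraph{Learning with visible structure.}
The algorithm of \citet{angluin1987} extends to grammars when unlabeled parse trees are available \citep{sakakibara1990}, and to recursive programs when calls and returns are visible \citep{kumar2006}. Our learner receives neither.

\paragraph{Learning with hidden structure.}
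\citet{ishizaka1990} learns simple deterministic languages, which are those of one-state real-time DPDAs accepting by empty stack. As here, the hypotheses may lie outside the target class. We borrow from that work the use of factors of counterexamples as candidates, and of a shortest passing prefix to locate the end of a constituent. \citet{mathew2025} treat one-counter automata with arbitrarily many states, a class incomparable with each of our fixed-$r$ classes. Distributional methods \citep{clark2010,yoshinaka2011} assume that nonterminals can be described by congruence classes or by boundedly many contexts or strings. We make no such assumption. The parameter $r$ is closely related to the degree of a strict deterministic grammar \citep{harrison1973}.

\paragraph{Techniques.}
Majority voting over surviving rules is the halving algorithm \citep{littlestone1988}. Expressing a new prefix as a linear combination of stored prefixes comes from the learning of multiplicity automata \citep{beimel2000}. Viewing a stack as a top part with finitely many continuations, and eliminating these one at a time, is central to the decidability proofs for DPDA equivalence \citep{senizergues2001,stirling2001}. Our ladders are similar in spirit, but are built without access to the machine. The passage from equivalence queries to random examples follows \citet{angluin1987}.

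\section{Proofs for the Main Theorems}\label{app:proofs}

The main work is to bound the number of phases independently of the size of the store. The objects in Sections~\ref{app:stack}--\ref{app:phases} depend on the target and are used only in the analysis.

\subsection{Locality of the stack}\label{app:stack}

Run the controller on a word $e$, starting from the one-frame stack $A$. We call $e$
\begin{itemize}
\item \emph{open} for $A$ if the stack never becomes empty;
\item an \emph{exit word} of $A$ with value $q$ if the stack becomes empty on the last letter, with $q$ as the value finally delivered;
\item a \emph{bridge} from $A$ to $B$ if it is open and the final stack is the single frame $B$.
\end{itemize}
Every word is either open or has a unique prefix that is an exit word. Prefixes of open words and proper prefixes of exit words are open. Let $R(A)\subseteq[r]$ be the set of values of exit words of $A$. The \emph{height} and \emph{top frame} of a word are those of the stack reached by reading it from the initial configuration.

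\begin{lemma}[Locality]\label{lem:local}
Let $c$ have top frame $A$.
\begin{enumerate}
\item[(a)] If $e$ is open for $A$, then $f(ce)$ depends only on $A$ and $e$.
\item[(b)] For $q\in R(A)$, the value $G(c,q,v):=f(cev)$ is the same for all exit words $e$ of $A$ with value $q$.
\item[(c)] For $q\in R(A)$, there are a position $p<|c|$ and frames $A',B$ with the following properties. The height of $c_{\le p}$ is less than that of $c$. For every exit word $e$ of $A$ with value $q$, the word $c_{>p}e$ is a bridge from $A'$ to $B$. For every bridge $b$ from $A'$ to $B$ and every $v$,
\[
f(c_{\le p}\,b\,v)=G(c,q,v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An open word never touches the frames below $A$, which gives (a). An exit word affects them only by delivering its value. So the stack after $ce$ depends only on $c$ and $q$, which gives (b).

For (c), let $g\ge1$ be the height of $ce$. It is less than the height of $c$. Let $p\le|c|$ be the last position at which $c_{\le p}$ has height at most $g$. It exists because $\epsilon$ has height one, and $p<|c|$. A letter raises the height by at most one, so $c_{\le p}$ has height exactly $g$. Write its stack as $A'\rho$, with top frame $A'$.

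While $c_{>p}e$ is read, the height exceeds $g$ after every letter except the last, which brings it back to $g$. Hence $\rho$ is never touched, and the final stack is $B\rho$ for a frame $B$ that does not depend on $e$. So $c_{>p}e$ is a bridge from $A'$ to $B$. Every other such bridge also takes $A'\rho$ to $B\rho$.
\end{proof}

Write $(p_q,A_q,B_q)$ for the triple constructed in (c). The \emph{type} of $c$ is
\[
\bigl(A,\ |c|,\ (p_q,A_q,B_q)_{q\in R(A)}\bigr).
\]
Words of length at most $n$ have at most $\Theta$ types.

\begin{lemma}[Low split]\label{lem:split}
For all words $x$ and $y\ne\epsilon$, there is a split $y=y_1y_2$ with $y_1\neq\epsilon$ such that $y_2$ is open for the top frame of $c=xy_1$, and every position $p_q$ in the type of $c$ is at most $|x|$.
\end{lemma}

\begin{proof}
Choose the nonempty prefix $y_1$ of $y$ so that the height of $xy_1$ is least. The height does not drop below this value while $y_2$ is read, so $y_2$ is open. By Lemma~\ref{lem:local}(c), $c_{\le p_q}$ has smaller height than $c$. Hence $p_q\notin\{|x|+1,\dots,|c|\}$.
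\end{proof}

Fix one such split for each pair $(x,y)$, and call it the \emph{low split}.

\subsection{Standing conventions}

Let $\ell_P(A,B)$ be the length of a shortest bridge from $A$ to $B$ that lies in $Y(P)$, or $\infty$ if there is none. These numbers lie in $\{0,\dots,n,\infty\}$ and can only decrease as the store grows. So the table $\ell_P$ changes at most $s^2(n+1)$ times.

A \emph{stable stretch} is a sequence of $T$ consecutive completed phases, the $t$th of which changes the store from $P_{t-1}$ to $P_t$, such that $\ell_{P_0}=\ell_{P_T}$. Fix a stable stretch. Write $\ell$ for the common table and $P_*=P_T$ for its last store.

Also fix a type $\tau=(A,n_0,(p_q,A_q,B_q)_{q\in R})$, where $R=R(A)$. Open words and exit words now refer to $A$. We say that $q\in R$ \emph{fits} $m$ if
\[
p_q+\ell(A_q,B_q)+m\le n .
\]
Whenever $\ell(A_q,B_q)$ is finite, choose a bridge $b_q\in Y(P_0)$ of that length. For all other $q\in[r]$ put $b_q=\epsilon$, and for $q\notin R$ put $p_q=0$.

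\begin{lemma}[Observed returns fit]\label{lem:fit}
Suppose that $P_*$ contains a word of type $\tau$. If $e\in P_*^{d-1}$ is an exit word with value $q$ and $n_0+|e|+m\le n$, then $q$ fits $m$.
\end{lemma}

\begin{proof}
Let $c\in P_*$ have type $\tau$. Then $c_{>p_q}e$ is a bridge from $A_q$ to $B_q$. It lies in $P_*^d$ and has length $n_0-p_q+|e|\le n$, so it lies in $Y(P_*)$. Therefore $p_q+\ell(A_q,B_q)\le n_0+|e|$.
\end{proof}

\subsection{Detecting hidden returns}

Consider a nonempty ladder $(c_i,v_i,H_i)_{i=0}^k$ whose words lie in $P_*$ and whose $c_i$ all have type $\tau$. Define the \emph{signatures} of a word $e$ and of a value $q\in R$ by
\[
\sigma_i(e)=\bigl(f(c_l\,e\,w)\bigr)_{l\le i,\ w\in W_i},\qquad
\sigma_i(q)=\bigl(G(c_l,q,w)\bigr)_{l\le i,\ w\in W_i}.
\]
An exit word has the same signature as its value. Also, $\sigma_{i+1}$ determines $\sigma_i$.

\begin{definition}
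The ladder is \emph{good} for $\tau$ if the following hold for each $i\le k$.
\begin{enumerate}
\item[(G1)] $H_i\subseteq R$, and $\ell(A_q,B_q)$ is finite for all $q\in H_i$.
\item[(G2)] If $e\in P_*^{d-1-i}$ is open and $n_0+|e|+|v_i|\le n$, then $\sigma_i(e)\ne\sigma_i(q)$ for all $q\in H_i$.
\item[(G3)] $|H_i|+|\{\sigma_i(q):q\in R\}|\ge i$.
\end{enumerate}
\end{definition}

The left side of (G3) is at most $2r$, so (G3) by itself forces $k\le2r$. For any $c_0\in P_*$ of type $\tau$, the single rung $(c_0,\epsilon,\emptyset)$ is a good ladder.

Fix a good ladder, and define signals by \eqref{eq:signal} with the pairs $(p_q,b_q)$ chosen above. By (G1) and Lemma~\ref{lem:local}(c), a word $e$ signals $q$ at tail length $m$ exactly when, for $i=\lev(m)$,
\begin{equation}\label{eq:signal2}
q\in H_i,\qquad q\text{ fits }m,\qquad \sigma_i(e)=\sigma_i(q).
\end{equation}

For $c$ of type $\tau$ and words $e,v$, define the \emph{forecast} $\Pi_c(e,v)$ as follows. Take the least $j\in\{0,\dots,|v|\}$ such that $ev_{\le j}$ signals a value at tail length $|v|-j$, and the least such value $q$. Put
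\[
\Pi_c(e,v)=
\begin{cases}
G(c,q,v_{>j}) & \text{if such a $j$ exists},\\
f(c_0ev) & \text{otherwise}.
\end{cases}
\]
The choice of $j$ and $q$ does not depend on $c$. By Lemma~\ref{lem:local}(b), all exit words $e$ with a given value $q$ have the same forecast, which we write $\Pi_c(q,v)$. A pair $(q,v)$ is \emph{bad for $c$} if
\[
q\text{ fits }|v|\qquad\text{and}\qquad \Pi_c(q,v)\ne G(c,q,v).
\]

A forecast can be correct even though it misses the true return, because a later signal may give the same answer. So the ladder need not detect every return. It only needs to avoid bad pairs.

\begin{lemma}[Soundness]\label{lem:sound}
Let the ladder be good, with last rung $k$, and let $c$ have type $\tau$. Let $e$ be open, $ev\in P_*^{d-1-k}$ and $n_0+|ev|\le n$. Suppose that no pair $(q,v')$ with $v'$ a proper suffix of $v$ is bad for $c$. Then $e$ does not signal at tail length $|v|$, and
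\[
\Pi_c(e,v)=f(cev).
\]
\end{lemma}

\begin{proof}
Suppose that $ev_{\le j}$ is open, and let $i=\lev(|v|-j)$. Then $ev_{\le j}\in P_*^{d-1-k}\subseteq P_*^{d-1-i}$ and $n_0+|ev_{\le j}|+|v_i|\le n_0+|ev|\le n$. By (G2), this word does not signal at tail length $|v|-j$. The case $j=0$ is the first claim.

If $ev$ is open, there is therefore no signal, and $\Pi_c(e,v)=f(c_0ev)=f(cev)$ by Lemma~\ref{lem:local}(a).

Otherwise $ev_{\le j}$ is an exit word for some $j\ge1$. Let $q$ be its value. No signal occurs before $j$, so $\Pi_c(e,v)=\Pi_c(q,v_{>j})$. By Lemma~\ref{lem:fit}, $q$ fits $|v_{>j}|$. Since $(q,v_{>j})$ is not bad, $\Pi_c(q,v_{>j})=G(c,q,v_{>j})=f(cev)$.
\end{proof}

The \emph{profile} of a ladder is the vector $(|v_1|,\dots,|v_k|,n+1,\dots,n+1)$ of length $2r$.

\begin{lemma}[Improvement]\label{lem:improve}
Let $P'\subseteq P_*$ be factor-closed and contain the words of a good ladder. Suppose that $c\in P'$ has type $\tau$ and that some pair $(q,v)$ with $v\in P'$ is bad for $c$. Then there is a good ladder with words in $P'$ and a lexicographically smaller profile.
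\end{lemma}

\begin{proof}
Choose such a pair with $v$ as short as possible. All suffixes of $v$ lie in $P'$, so no pair with a proper suffix of $v$ is bad for $c$.

Let $i=\lev(|v|)$, and delete all rungs after $i$. The truncated ladder is good, and it gives the same signals at tail lengths up to $|v|$. All signals and forecasts below refer to it. Append a rung with $c_{i+1}=c$ and $v_{i+1}=v$. The old $(i+1)$th profile entry, if there is one, exceeds $|v|$. It therefore suffices to choose $H_{i+1}$ so that (G1)--(G3) hold at $i+1$. Indeed, (G3) then gives $i+1\le2r$, and the profile has decreased.

For values in $H_i$, condition (G2) at $i+1$ follows from (G2) at $i$, since it concerns fewer words and a finer signature. There are two cases.

\emph{Case 1: exit words with value $q$ signal at tail length $|v|$.}
Let $q'$ be the least value signaled. Then $\sigma_i(q)=\sigma_i(q')$, while
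\[
G(c,q',v)=\Pi_c(q,v)\ne G(c,q,v).
\]
Since $c_{i+1}=c$ and $v\in W_{i+1}$, we have $\sigma_{i+1}(q)\ne\sigma_{i+1}(q')$. So the number of distinct signatures of values has increased, and $H_{i+1}=H_i$ works.

\emph{Case 2: they do not signal at tail length $|v|$.}
Since $q$ fits $|v|$, \eqref{eq:signal2} shows that $q\notin H_i$. Put $H_{i+1}=H_i\cup\{q\}$. Conditions (G1) and (G3) hold, and it remains to check (G2) for $q$.

Suppose that $e\in P_*^{d-2-i}$ is open, $n_0+|e|+|v|\le n$, and $\sigma_{i+1}(e)=\sigma_{i+1}(q)$. Let $e_q$ be an exit word with value $q$. Fix $0\le j\le|v|$, and let $i'=\lev(|v|-j)\le i$. Each $w\in W_{i'}$ lies in $W_i$ and has length at most $|v|-j$. Hence $v_{\le j}w\in W_{i+1}$ by \eqref{eq:W}. It follows that
\[
\sigma_{i'}(ev_{\le j})=\sigma_{i'}(e_qv_{\le j}).
\]
Thus $e$ and $e_q$ produce the same signals along $v$. Since $v\in W_{i+1}$, we also have $f(c_0ev)=f(c_0e_qv)$ and $f(cev)=G(c,q,v)$. Therefore
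\[
\Pi_c(e,v)=\Pi_c(q,v)\ne G(c,q,v)=f(cev).
\]
But $ev\in P_*^{d-1-i}$, so Lemma~\ref{lem:sound} applies to the truncated ladder and gives $\Pi_c(e,v)=f(cev)$. This contradiction proves (G2).
\end{proof}

\subsection{Every phase makes progress}\label{app:phases}

\begin{lemma}[Length of a stable stretch]\label{lem:stretch}
A stable stretch has at most $\Theta(n+2)^{2r}$ phases.
\end{lemma}

\begin{proof}
We go through the stretch and maintain at most one good ladder for each type. After phase $t$, the words of these ladders will lie in $P_t$. Initially no type has a ladder. We show that after each phase, either some type receives its first ladder or the profile of some ladder decreases. There are at most $\Theta$ types and $(n+2)^{2r}$ profiles, so this proves the lemma.

Consider phase $t$, and let $z$ be the word whose log reached $M$ entries. For each entry $(x,y,E)$ of this log, let $c=xy_1$ come from the low split. The list $E$ is nonempty, because every task has at least one rule after a reset. For $u\in E$, all factors of $xyuz$ lie in $P_t$. In particular, $c\in P_t$.

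Since $M=\Theta(rn+1)+1$, at least $rn+2$ entries have words $c$ of the same type $\tau$. If $\tau$ has no ladder, give it a one-rung ladder using one of these words. If $\tau$ has a ladder and some $(q,v)$ with $v\in P_t$ is bad for a word of type $\tau$ in $P_t$, apply Lemma~\ref{lem:improve} with $P'=P_t$. We now assume that neither case holds and derive a contradiction.

For a word $\tilde c$ of type $\tau$, define
\[
\gamma(\tilde c)=\Bigl(1,\ \bigl(G(\tilde c,q,z_{>j})\bigr)_{q\in R,\ 1\le j\le|z|}\Bigr)\in\FF^{\,1+|R||z|}.
\]
The dimension is at most $rn+1$. So one of the entries of type $\tau$, say $(x,y,E)$ with low split $y=y_1y_2$ and $c=xy_1$, satisfies
\begin{equation}\label{eq:dependence}
\gamma(c)=\sum_{c'}\alpha_{c'}\gamma(c'),
\end{equation}
where $c'$ ranges over the distinct words of earlier entries of type $\tau$. These words have length $|c|$. They were already in $C_z$ at the last reset before this entry was logged.

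Form a rule for $(x,y,z)$ from the low split, the ladder of $\tau$, the pairs $(p_q,b_q)$ and the coefficients $\alpha$, extended by zeros. This rule was available at that reset: the ladder's words lie in $P_{t-1}$, each $b_q$ lies in $Y(P_0)\subseteq Y(P_{t-1})$, and $p_q\le|x|$ by Lemma~\ref{lem:split}. We claim that it is correct on every $u\in E$.

The word $y_2$ is open, and $y_2uz\in P_t\subseteq P_*^{d-1-k}$ because $d-1-k\ge1$. Also $|cy_2uz|\le n$, and all suffixes of $uz$ lie in $P_t$. By Lemma~\ref{lem:sound}, $y_2$ does not signal at tail length $|uz|$, and
\begin{equation}\label{eq:correct}
\Pi_{\tilde c}(y_2,uz)=f(\tilde c\,y_2uz)
\end{equation}
for $\tilde c=c$ and for each $\tilde c=c'$ in \eqref{eq:dependence}. Consider the first signal along $uz$, which is the same for all these forecasts.
\begin{itemize}
\item If it occurs at a position $1\le j\le|u|$ with value $q$, then the rule finds the same $j$ and $q$. It predicts
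\[
f(x_{\le p_q}b_qu_{>j}z)=G(c,q,u_{>j}z)=\Pi_c(y_2,uz)=f(xyuz).
\]
\item Otherwise the rule uses its coefficients. If the first signal occurs inside $z$, then $\Pi_{\tilde c}(y_2,uz)$ is one fixed coordinate of $\gamma(\tilde c)$. If there is no signal, it is $f(c_0y_2uz)$ times the first coordinate. In both cases it is a linear function of $\gamma(\tilde c)$ that does not otherwise depend on $\tilde c$. By \eqref{eq:dependence} and \eqref{eq:correct},
\[
\sum_{c'}\alpha_{c'}f(c'y_2uz)=f(cy_2uz)=f(xyuz).
\]
\end{itemize}
So this rule was never deleted, contradicting the failure of the task.
\end{proof}

\subsection{Setting 1: exact learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Mistake lists.}
Given a counterexample $w$, the cell $\langle\epsilon,\epsilon,w,\epsilon\rangle$ is wrong, so Step~2 finds a minimal wrong cell. Cells with $u=\epsilon$ are correct, and other cells with $y=\epsilon$ copy a smaller cell with the same true value. Hence the chosen cell has $u,y\ne\epsilon$. By minimality, all its input cells \eqref{eq:inputs} are computed correctly. Its majority vote is wrong, so Step~3 deletes at least half of the surviving rules.

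The first three parts of a rule can be chosen in at most
\[
N_0=n\,\bigl(1+2^r|P|^2\bigr)^{2r+1}\bigl((n+1)|Y|\bigr)^r
\]
ways. Each failure adds at most one word of each length to $C_z$, so a rule has at most $M$ coefficients. Since $P,Y\subseteq\Sigma^{\le n}$, every mistake list has length at most
\[
1+M+\log_2N_0\le M+O(rn\log S+r^2)=:L .
\]
Thus $L=S^{O(r)}$, whatever the size of the store.

\emph{Phases.}
At most $s^2(n+1)$ completed phases change the table $\ell_P$. The others form stable stretches. By Lemma~\ref{lem:stretch}, the number of completed phases is at most
\[
\bigl(s^2(n+1)+1\bigr)\bigl(\Theta(n+2)^{2r}+1\bigr)=S^{O(r)}.
\]

\emph{Store and tasks.}
A phase adds at most $ML(n+1)^2$ words to the store. Hence $|P|=S^{O(r)}$ throughout, and $|Y|\le|P|^d=S^{O(r^2)}$. Also $|C_z|\le(n+1)M$. So there are $S^{O(r^2)}$ tasks at any time.

\emph{Queries.}
Between two resets, each task accounts for at most $L$ counterexamples. A phase has at most $|Y|M$ failures. So the total number of counterexamples is $S^{O(r^2)}$. The algorithm therefore stops, and it stops only when $\hat f$ is correct. Filling the table and processing one counterexample take $O(n^2)$ membership queries per task, which gives $S^{O(r^2)}$ membership queries in all.

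\emph{Time.}
We enumerate the $N_0=S^{O(r^3)}$ choices for the first three parts of a rule, but not the coefficients. For a fixed choice, each mistake imposes either a condition independent of $\alpha$ or one linear equation on $\alpha$. So the surviving coefficient vectors form an affine subspace over $\FF$, or the empty set. Gaussian elimination counts how many of them predict each value. Summing these counts gives the exact majority vote in time $S^{O(r^3)}$. Evaluating $\hat f$ involves $S^{O(r^2)}$ cells, and the time bounds follow.
\end{proof}

\subsection{Setting 2: success guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:prover}]
The teacher's output consists of $|\calA|(\beta+1)$ bits, each of which is the behavior of a hierarchical controller. By Theorem~\ref{thm:main}, all copies of the algorithm together can receive at most $K-1$ counterexamples, for some $K=|\calA|(\beta+1)S^{O(r^2)}$.

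In each round, draw $\lceil\eta^{-1}\ln(K/\delta)\rceil$ fresh successful traces and query the teacher at every decision point. If some bit is mispredicted, give that prefix to the corresponding copy as a counterexample. Otherwise stop. There are at most $K$ rounds.

Call a trace \emph{matched} if the current student and the teacher have the same action distribution at all its decision points. If a random successful trace is unmatched with probability greater than $\eta$, then the student stops in that round with probability at most $\delta/K$. So with probability at least $1-\delta$, the final student matches at least a $1-\eta$ fraction of the successful traces, weighted by the teacher's probabilities.

The probability of a trace is a product of factors from the environment and from the policy. A matched trace therefore has the same probability under $\hat\pi$ as under $\pi^\star$. Summing over matched successful traces gives $\SP_n(\hat\pi)\ge(1-\eta)\SP_n(\pi^\star)$.
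\end{proof}

\subsection{Setting 3: comparison}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
The only successful action sequence is $a_D,\dots,a_1$. Use the frames $\mathsf{Start}$, $\mathsf{End}$, and $\mathsf{Top}_a,\mathsf{Wait}_a,\mathsf{Emit}_a$ for $a\in\{0,1\}$, with
\[
\step(\mathsf{Start},a)=(\mathsf{Top}_a,\mathsf{End}),\quad
\step(\mathsf{Top}_a,a')=(\mathsf{Top}_{a'},\mathsf{Wait}_a),\quad
\step(\mathsf{Top}_a,\#)=\mathsf{Emit}_a .
\]
The frame $\mathsf{Emit}_a$ outputs action $a$ and returns on the next letter, and $\resume(\mathsf{Wait}_a,1)=\mathsf{Emit}_a$. All other transitions leave the frame unchanged. This teacher always succeeds, and Theorem~\ref{thm:prover} applies with $n=O(D)$ and $r=1$.

For a finite-state policy, the distribution of its $D$ actions is determined by its state $\xi$ after $\#$. Its success probability is therefore at most
\[
2^{-D}\sum_{a\in\{0,1\}^D}\ \sum_{\xi}\Pr[\text{the actions are }a_D,\dots,a_1\mid\xi]\le m2^{-D}.\qedhere
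\]
\end{proof}

\section{From Pushdown Automata to Hierarchical Controllers}\label{app:dpda}

\begin{proof}[Proof of Corollary~\ref{cor:dpda}]
Take a DPDA with $r$ states that accepts by final state. We show that its language is the behavior of a controller of polynomial size with $2r$ return values. Theorem~\ref{thm:main} then applies. The normalizations are standard, and we include them to track the number of states.

\emph{Acceptance.}
Add to the state a flag recording whether a final state has been visited since the last input letter, or since the start if no letter has been read. This gives $2r$ states. Add a bottom marker that is never popped. Add also a dead stack symbol that is never popped, reads every letter and outputs $0$. Missing input transitions, including those at the bottom marker, replace the top symbol by the dead symbol. Every mode, meaning a pair of a state and a top symbol, now either has an $\epsilon$-move or is a \emph{reading mode} with a move for every letter. A reading mode that is not dead outputs its flag.

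\emph{Making all $\epsilon$-moves pop.}
For a mode $(p,Z)$, consider the run of $\epsilon$-moves from the one-symbol stack $Z$. There are three cases.
\begin{itemize}
\item If the run empties this stack in state $q$, replace it by a single $\epsilon$-move that pops $Z$ and enters $q$.
\item If the run is infinite, make $(p,Z)$ a reading mode that moves to the dead symbol on every letter. Its output is $1$ exactly when the flag is set at some point of the run.
\item If the run stops in state $p'$ with stack $Z'\rho$, make $(p,Z)$ a reading mode with the output and moves of $(p',Z')$, leaving $\rho$ beneath the word that each move writes.
\end{itemize}
In the last case $\rho$ has polynomial length. To see this, consider the moments after which the run never goes below its current height. No mode occurs at two such moments, since the run would then repeat forever. Between consecutive such moments, the height grows by at most the length of a single pushed word.

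\emph{Frames.}
Call a nonempty suffix of a word written by a move, or of the initial stack, a \emph{block}. There are polynomially many blocks. Represent the stack as a sequence of blocks. A waiting frame is a block. An active frame is a pair $(p,Z\rho)$, where $Z\rho$ is a block and $(p,Z)$ is a reading mode, and it has the output of that mode.

On a letter, the DPDA replaces $Z$ by a word $\omega$ and then pops by $\epsilon$-moves. If popping stops inside $\omega$ and $\rho\ne\epsilon$, the controller makes a call, with the rest of $\omega$ active and $\rho$ waiting. If it stops inside $\omega$ and $\rho=\epsilon$, or if it stops inside $\rho$, the controller replaces its top frame. If all of $\omega\rho$ is popped, the controller returns the current state.

A waiting frame that receives a state runs the popping moves on its own block. It becomes active if they stop inside the block, and otherwise returns the state reached. The initial frame is obtained in the same way from the initial stack. The bottom marker and the dead symbol are never popped, so the stack never empties. This controller has $2r$ return values and polynomially many frames, and it outputs $1$ exactly on the accepted words.
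\end{proof}

\end{document}
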